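\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FK}{\mathbf P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\MCR}{\operatorname{MCR}}

\title{\bf Exact Bayes Risk and the Value of Spatial Smoothness in Spatial Latent Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial latent block models cluster the spots and the genes of a tissue section at the same time, with a Potts prior on the spot labels. We ask how much this prior is worth when spots and genes are comparable in number and the signal is too weak for the errors to vanish.

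We determine the limiting Bayes misclassification rate for any numbers of spot and gene clusters, at every temperature, and for exponential-family data, including counts and Gaussian data with block-specific variances. It equals the error of a hidden Potts model whose signal-to-noise matrix solves a finite-dimensional variational problem. The formula holds for all block parameters when a vanishing fraction of spots is annotated, and for generic parameters with no annotation.

We then locate the recovery threshold on the square lattice when there are no main effects. Uniformly up to the critical temperature, spatial smoothness divides the required number of genes by a factor comparable to the sum of the squared label correlations. This gain is unbounded for two, three or four spot clusters, and bounded for five or more.
\end{abstract}

\section{Introduction}

Spatial transcriptomics (ST) records the expression of many genes at an array of spots on a tissue section. A basic task is to divide the spots into domains and the genes into modules. The latent block model (LBM; Govaert and Nadif, 2003) describes both partitions at once. A Potts prior expresses the tendency of neighboring spots to share a domain (Zhao et al., 2021; Cai et al., 2026). This prior is used because it should improve accuracy, and the present article determines by how much.

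Classical theory for the LBM keeps the block parameters fixed as the matrix grows, so that errors vanish (Brault et al., 2020). In that regime, Cai et al.\ (2026, Proposition 4.1) bound the ratio of the spatial to the non-spatial error. They assume a disordered Potts field and homoscedastic Gaussian data, and they name unequal variances and Poisson data as further directions. Their simulations point to a harder regime. With $n=529$ spots and $d=500$ genes, the standardized block means are a few multiples of $n^{-1/2}$, and a visible fraction of spots is misclassified. At this scale the gene modules are also uncertain. Spatial information can then improve the modules, which in turn improve the domains.

For independent labels this regime has an exact theory. Lesieur et al.\ (2017) predicted the optimal errors. Miolane (2017), Reeves (2020) and Chen et al.\ (2022) proved formulas for the mutual information. The last work allows dependent rows if an auxiliary free energy is continuously differentiable, a property we cannot take for granted for a Potts field in noise. Among dependent priors, Aubin et al.\ (2019) treat signals generated by random neural networks. Zhang and Weinberger (2022) give minimax rates, up to logarithms, for two clusters whose labels form a Markov chain. Dell'Abate and Budzynski (2026) study an Ising signal on a random graph by the cavity method. None of these works gives the misclassification rate or the recovery threshold for a $K$-state field on a lattice.

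We make two contributions. First, we compute the limiting Bayes misclassification rate of the spatial LBM, together with the limiting law of the posterior label probabilities. The numbers of clusters, the block parameters and the temperature are arbitrary, and homoscedasticity is not needed. Second, we find the order of the recovery threshold on the square lattice, uniformly up to and including the critical point. It follows that the spatial gain is unbounded in the disordered phase exactly when $K\le4$.

The proofs draw on several earlier ideas. Our mutual information formula is obtained by reducing the Potts prior to a setting covered by Chen et al.\ (2022). The passage to Gaussian noise follows the universality principle of Krzakala et al.\ (2016). Perturbation by revealed labels appears in Montanari (2008), Abbe et al.\ (2021), and El Alaoui and Montanari (2021). We apply it with a whole family of test channels, which lets us read off the misclassification rate without any differentiability of the Potts free energy. For the threshold we sum over nearest-neighbor graphs, a device used for critical Ising correlations by Caravenna et al.\ (2017) and Furlan and Mourrat (2017). Here it gives a sub-Gaussian bound for the overlap of two Potts fields, valid at every signal strength. The planar estimates are in the style of Kesten (1987) and Duminil-Copin and Manolescu (2022).

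Section 2 describes the model and the variational problem. Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

\section{Methodology}

Let $X=(x_{ij})$ be the data matrix of $n$ spots and $d$ genes. Spot $i$ has a label $z_i\in[K]$, with $K\ge2$, and gene $j$ has a label $w_j\in[L]$. The gene labels are independent with law $\rho$, and are independent of $z$. Given the labels, the entries are independent and
\begin{equation}\label{model}
x_{ij}\sim f\bigl(\cdot\,;\sqrt{\lambda/n}\;\mu_{z_iw_j}\bigr),\qquad f(x;\eta)=\exp\{\eta\cdot T(x)-A(\eta)\}.
\end{equation}
Here $\mu_{kl}\in\mathbb R^p$ are the block parameters, $\lambda>0$ is the signal strength, and $f$ is a density with respect to a probability measure. Taking $T(x)=(x,(x^2-1)/\sqrt2)$ and a standard normal base measure gives Gaussian blocks with their own means and variances. Poisson and negative binomial counts arise in the same way.

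\subsection{Spatial Lattice System}

The spots form a cube of $n$ sites in $\Z^D$. The neighborhood of $i$ is $\mathcal N_i=i+\mathcal N$, where $\mathcal N$ is a finite symmetric set not containing $0$. The square and triangular lattices are examples. The labels are the restriction to the cube of a Potts measure $\nu$ on $[K]^{\Z^D}$, which satisfies
\[
\nu(z_i=k\mid z_{-i})\propto\exp\Bigl\{\beta\sum_{j\in\mathcal N_i}1(z_j=k)\Bigr\},\qquad\beta\ge0.
\]
We write $\pi_k=\nu(z_0=k)$ and $\Lambda_m=[-m,m]^D\cap\Z^D$.

\subsection{Variational Problem}

Let $e_k$ be the standard basis vectors. For a positive semidefinite $K\times K$ matrix $S$, the \emph{hidden Potts model} consists of the observations
\[
Y^S_i=S^{1/2}e_{z_i}+g_i,\qquad g_i\sim N(0,I_K)\ \text{independently}.
\]
This model involves no genes. Its posterior at the origin and its error are
\[
p^S=\lim_{m\to\infty}\PP\bigl(z_0=\cdot\mid Y^S,\ (z_i)_{i\notin\Lambda_m}\bigr),\qquad \err(S)=1-\E\max_kp^S_k .
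\]
The limit exists by reverse martingale convergence. The distant labels account for any long-range order in the posterior.

We next define one function for the spots and one for the genes:
\[
\psi(S)=\lim_{n\to\infty}\frac1n\KL\bigl((Y^S_i)_{i\in\text{cube}}\,\|\,N(0,I)\bigr),\qquad
\varphi(H)=\KL\bigl(H^{1/2}e_{w_1}+g\,\|\,N(0,I_L)\bigr).
\]
Here $H\succeq0$ is $L\times L$, $g\sim N(0,I_L)$, and a random vector inside $\KL$ stands for its law. Put $\varphi^*(R)=\sup_{H\succeq0}\{\frac12\langle H,R\rangle-\varphi(H)\}$, with the trace inner product.

Let $M_a$ be the $K\times L$ matrix of the $a$th coordinates of the $\mu_{kl}$, and let $\cA(R)=\sum_aM_aRM_a^\top$. With $\alpha=\lim d/n$, define for $R\succeq0$
\begin{equation}\label{pot}
S_R=\lambda\alpha\,\cA(R),\qquad \Phi(R)=\psi(S_R)-\alpha\varphi^*(R),\qquad F(\lambda)=\sup_{R\succeq0}\Phi(R).
\end{equation}
The matrix $R$ measures how well the gene modules are known, and $S_R$ is the resulting signal per spot.

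\section{Estimation}

The misclassification rate of an estimator $\widehat z$ is
\[
\MCR(\widehat z)=\min_\tau\frac1n\sum_i1\{z_i\ne\tau(\widehat z_i)\},
\]
where $\tau$ ranges over the permutations of $[K]$. Let $\MCR^*_n$ be the infimum of $\E\MCR(\widehat z)$ over all estimators based on $X$, with the model parameters known. We use three procedures.

\textbf{I. Annotated Bayes rule.} Reveal each spot label independently with probability $\epsilon$, and call these annotations $E^\epsilon$. Assign spot $i$ to the mode of $p_i^\epsilon=\PP(z_i=\cdot\mid X,E^\epsilon)$. We let $\epsilon\downarrow0$ after $n\to\infty$.

\textbf{II. Self-annotation.} Set aside a small fraction of the genes. At a small fraction of the spots, compute the average over these genes and quantize it. Use the results as noisy annotations in the Bayes rule for the remaining genes. This procedure uses only $X$.

\textbf{III. Posterior sampling.} Draw $(z',w')$ from the posterior given $X$, and report $z'$.

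\section{Theoretical Properties}

We work under the following conditions.
\begin{enumerate}[(C1)]
\item The Gibbs measure $\nu$ is translation invariant and tail trivial, and all $\rho_l$ are positive.
\item The function $A$ is finite near $0$, with $\nabla A(0)=0$ and $\nabla^2A(0)=I_p$.
\item As $n\to\infty$, $d/n\to\alpha\in(0,\infty)$ and the other parameters stay fixed.
\end{enumerate}
Condition (C1) selects a pure phase. It covers the unique measure at high temperature, each ordered phase at low temperature, and the free measure at the planar critical point (Grimmett, 2006; Glazman and Manolescu, 2023). Condition (C2) is a normalization of the sufficient statistic. Condition (C3) is the proportional regime.

\subsection{Mutual Information}

\begin{theorem}\label{thm:info}
Under (C1)--(C3), the limit defining $\psi$ exists, and
\[
\frac1nI(z,w;X)\longrightarrow\frac{\lambda\alpha}2\sum_{k,l}\pi_k\rho_l|\mu_{kl}|^2-F(\lambda).
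\]
The supremum in \eqref{pot} is attained. The maximizers have a greatest element $R^*$ in the positive semidefinite order.
\end{theorem}

We write $S^*=S_{R^*}$. The proof also approximates $\psi$, uniformly and within $O(1/b)$, by a computation on a cube of side $b$.

\subsection{Exact Misclassification Rate}

\begin{theorem}\label{thm:risk}
Under (C1)--(C3), the following statements hold.
\begin{enumerate}[(i)]
\item For every continuous function $u$ on the probability simplex,
\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Bigl|\frac1n\sum_i\E u(p_i^\epsilon)-\E u(p^{S^*})\Bigr|=0 .
\]
In particular, the expected error of the annotated Bayes rule tends to $\err(S^*)$.
\item Without annotation, $\liminf_n\MCR_n^*\ge\err(S^*)$.
\item Suppose that the row averages $\bar\mu_k=\sum_l\rho_l\mu_{kl}$ are distinct. Then, for all but countably many $\alpha$,
\[
\lim_{n\to\infty}\MCR^*_n=\err(S^*).
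\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:risk} reduces co-clustering to the denoising of one Potts field. Parts (i) and (ii) have no exceptional parameter values, and the hypothesis of (iii) holds for almost every array $\mu$. The spatial prior enters twice. It enters the function $\err$, which describes smoothing at a given signal per spot. It also enters $S^*$, which describes how well the modules can be learned. A smoothing step applied after a non-spatial fit addresses only the first effect.

\subsection{The Gain from Spatial Smoothness}

We now ask how weak the signal may be when row and column averages carry no information.
\begin{enumerate}[(C4)]
\item The lattice is $\Z^2$ with nearest neighbors, $\beta\le\beta_c=\log(1+\sqrt K)$, and $\nu$ is the free Potts measure. The array $\mu$ is nonzero, $\sum_k\mu_{kl}=0$ for all $l$, and $\sum_l\rho_l\mu_{kl}=0$ for all $k$.
\end{enumerate}
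Here $\beta_c$ is the critical point (Beffara and Duminil-Copin, 2012). The cyclic mean matrix of Cai et al.\ (2026), with equal module proportions, is an example of such a $\mu$. Define
\[
G(y)=\frac{K\nu(z_0=z_y)-1}{K-1},\qquad B(\beta)=\sum_{y\in\Z^2}G(y)^2,\qquad\lambda_*(\beta)=\inf\{\lambda:F(\lambda)>0\}.
\]
The sum $B(\beta)\in[1,\infty]$ is known as the bubble diagram, and $B(0)=1$.

\begin{theorem}\label{thm:gain}
Under (C1)--(C4), the following statements hold.
\begin{enumerate}[(i)]
\item If $\lambda<\lambda_*$, then $\MCR_n^*\to1-1/K$. If $\lambda>\lambda_*$, then $\limsup_n\MCR^*_n<1-1/K$.
\item There are constants $0<c<C<\infty$, depending only on $\mu$ and $\rho$, such that for all $\alpha>0$ and $0\le\beta\le\beta_c$,
\[
\frac{c}{\sqrt{\alpha B(\beta)}}\le\lambda_*(\beta)\le\frac{C}{\sqrt{\alpha B(\beta)}} .
\]
\item If $K\le4$, then $\lambda_*(\beta)\to0=\lambda_*(\beta_c)$ as $\beta\uparrow\beta_c$. If $K\ge5$, then $\inf_{\beta\le\beta_c}\lambda_*(\beta)>0$.
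\end{enumerate}
\end{theorem}

By (ii), the number of genes per spot needed to beat random guessing is of order $1/(\lambda^2B(\beta))$. With at most four domains, an arbitrarily weak signal can therefore be recovered inside the disordered phase. With five or more, the Potts transition is of first order, and the entire disordered phase is worth only a bounded factor.

The main step is the following estimate. For small $S$, its right side has the same order as the leading Taylor term of $\psi$. The estimate says that higher-order correlations never contribute more than a constant multiple of this term.

\begin{proposition}\label{prop:psi}
Under (C4), there is a constant $C_K$ such that $\psi(S)\le C_KB(\beta)\|S\|_F^2$ for all $\beta\le\beta_c$ and all nonzero $S\succeq0$ with $S\one=0$.
\end{proposition}

\section{Conclusion}

We have computed the Bayes misclassification rate of the spatial LBM in the proportional regime, at every temperature and for any numbers of clusters. On the square lattice, the value of spatial smoothness near the recovery threshold is measured by the bubble diagram. Its behavior changes between four and five domains.

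The results are information-theoretic. They assume known parameters, and we do not claim that the optimal error can be attained in polynomial time. With many clusters this is expected to fail for some signal strengths even when $\beta=0$ (Lesieur et al., 2017). When two row averages coincide, we attain $\err(S^*)$ only with vanishing annotation. The constants in Theorem~\ref{thm:gain}(ii) are not sharp, although \eqref{pot} characterizes the threshold exactly.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

A \emph{channel} $V$ is a stochastic matrix with $K$ rows and finitely many columns. Draw $V_i$ from row $z_i$, independently over spots. Let $V^\delta$ show each $V_i$ with probability $\delta$ and a blank otherwise, and let $V^\delta_{-i}$ omit spot $i$. The identity channel gives $E^\delta$. Let $\Delta_V(p)$ be the mutual information between an input with law $p$ and the output of $V$.

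The quantity $I(z_i;V_i\mid O)$ decreases when $O$ is enlarged by variables that are independent of $V_i$ given $z_i$. Hence, if $O$ is independent of $(V_i)_i$ and $V^\delta$ given $z$, the chain rule gives
\begin{equation}\label{chain}
\delta\sum_iI(z_i;V_i\mid O,V^\delta_{-i})\le I(z;V^\delta\mid O)\le\delta\sum_iI(z_i;V_i\mid O).
\end{equation}
If $O=v+g$, where the standard Gaussian vector $g$ is independent of $(v,\mathcal F)$, then
\begin{equation}\label{klid}
\E\KL\bigl(\mathrm{Law}(O\mid\mathcal F)\,\|\,N(0,I)\bigr)=\tfrac12\E|v|^2-I(v;O\mid\mathcal F).
\end{equation}
Enlarging $\mathcal F$ by a further variable $U$, also independent of $g$, increases \eqref{klid} by $I(U;O\mid\mathcal F)$. If $S'\preceq S$, then $Y^{S'}$ can be generated from $Y^S$ by a randomized map that preserves pure noise. In particular, $\psi$ is nondecreasing.

\begin{lemma}\label{lem:entry}
Let $\eta$ take finitely many values, all of norm $O(n^{-1/2})$, and let $x\sim f(\cdot;\eta)$. Uniformly in the law of $\eta$,
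\[
I(\eta;x)=\tfrac12\E|\eta-\E\eta|^2+O(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
Let $\bar\eta=\E\eta$ and let $\bar f$ be the density of $x$. Then $I(\eta;x)=\E\KL(f_\eta\|f_{\bar\eta})-\KL(\bar f\|f_{\bar\eta})$. By Taylor's formula and (C2), the first term is $\frac12\E|\eta-\bar\eta|^2+O(n^{-3/2})$. With an independent copy $\eta'$, the second is at most
\[
\chi^2(\bar f\|f_{\bar\eta})=\E\exp\{A(\eta+\eta'-\bar\eta)-A(\eta)-A(\eta')+A(\bar\eta)\}-1 .
\]
The exponent is $(\eta-\bar\eta)\cdot(\eta'-\bar\eta)+O(n^{-3/2})$, and its first term has mean zero.
\end{proof}

Replace the entries of $X$, one at a time, by $N(\sqrt{\lambda/n}\,\mu_{z_iw_j},I_p)$ vectors. Apply Lemma~\ref{lem:entry} conditionally on $V^\delta$ and the other entries. Each replacement changes $I(z,w;X,V^\delta)$ by $O(n^{-3/2})$, so the total change is $O(\sqrt n)$. The limits of $n^{-1}I(z,w;X)$ and $n^{-1}I(z;V^\delta\mid X)$ may therefore be computed with Gaussian data. We do so throughout Section S2.

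\section{Proof of Theorem \ref{thm:info}}

We use Theorem 1.1 of Chen et al.\ (2022), in the case of order two. Let $\mathsf X$ be a random $N\times k$ matrix with $\|\mathsf X\|_F\le\sqrt{Nk}$, and let $\mathsf A\in\mathbb R^{k^2\times p}$. Observe $\sqrt{2t/N}\,\mathsf X^{\otimes2}\mathsf A$ and $\mathsf X\sqrt{2h}$ in independent standard Gaussian noise, where $t\ge0$ and $h\succeq0$. Let $\mathsf F_N(t,h)$ be $N^{-1}$ times the log-likelihood ratio against pure noise. Assume that $\E\mathsf F_N(0,\cdot)$ converges pointwise to a $C^1$ function $\Psi$. Assume also that $\E\sup|\mathsf F_N-\E\mathsf F_N|^2\to0$ on compact sets. Then
\begin{equation}\label{cmx}
\E\mathsf F_N(t,h)\to\sup_{h''\succeq0}\inf_{h'\succeq0}\bigl\{\langle h'',h-h'\rangle+\Psi(h')+t\langle\mathsf A\mathsf A^\top,h''\otimes h''\rangle\bigr\}.
\end{equation}
For any prior, $\E\mathsf F_N$ is convex and Lipschitz uniformly in $N$. Its gradient in $h$ is positive semidefinite and nondecreasing (their Lemmas 2.1--2.3).

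Let $\psi_{n,\delta}(S)$ be $n^{-1}$ times \eqref{klid}, with $O=Y^S$ on the cube and $\mathcal F=V^\delta$. For $H\succeq0$, let $F_{n,\delta}(H)$ be the same quantity when $O$ consists of $X$ and of the vectors $H^{1/2}e_{w_j}+g'_j$, $j\le d$, with independent standard Gaussian $g'_j$.

\begin{lemma}\label{lem:var}
The limit $\psi_\delta=\lim_n\psi_{n,\delta}$ exists, and
\[
F_{n,\delta}(H)\to\max_{R\succeq0}\Bigl\{\psi_\delta(S_R)-\alpha\varphi^*(R)+\frac\alpha2\langle H,R\rangle\Bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cutting the tissue.} Choose $r$ with $\mathcal N\subset\Lambda_r$, and let $b>r$. Let $\Gamma$ contain the spots having a coordinate congruent to one of $1,\dots,r$ modulo $b$. The other spots form cubic cells. Add to $\Gamma$ every cell that is incomplete or has a neighbor outside the tissue. Then $|\Gamma|/n\le C/b+o(1)$.

Let $\psi^b_{n,\delta}$ and $F^b_{n,\delta}$ denote the same quantities with $z_\Gamma$ added to the conditioning. By the remark after \eqref{klid}, they exceed $\psi_{n,\delta}$ and $F_{n,\delta}$ by an amount in $[0,n^{-1}|\Gamma|\log K]$, whatever $S$ and $H$ are.

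Given $(z_\Gamma,V^\delta)$, the cells are independent by the Markov property. Each has one of finitely many laws. Tail triviality implies mixing, so the frequencies of these laws, and of the labels in $\Gamma$, converge almost surely to constants. Thus the conditional version of $\psi^b_{n,\delta}$ converges to a deterministic function $\psi^b_\delta$. It is a finite positive combination of divergences of finite-dimensional Gaussian mixtures. It is therefore convex and $C^1$, with a positive semidefinite gradient.

\emph{Step 2: the formula for the cut tissue.} Fix a realization of $(z_\Gamma,V^\delta)$ along which the frequencies converge. Let $N=n+d$ and $k=K+L$. Give $\mathsf X$ the rows $(e_{z_i},0)$ and $(0,e_{w_j})$. Let $\mathsf A$ have entries $\mathsf A_{(k',K+l),a}=(M_a)_{k'l}$ for $k'\le K$ and $l\le L$, and zeros elsewhere. With $2t/N=\lambda/n$, the first observation consists of $X$ and independent noise. In block notation,
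\[
(1+\alpha)\Psi(h)=\psi^b_\delta(2h_{11})+\alpha\varphi(2h_{22}),\qquad
\langle\mathsf A\mathsf A^\top,h\otimes h\rangle=\langle h_{11},\cA(h_{22})\rangle .
\]

We check concentration. Changing the true labels of one cell or one gene changes $N\mathsf F_N$ by $O_b(1)$. The squared gradient of $N\mathsf F_N$ in the noise is $O(N)$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\operatorname{Var}\mathsf F_N=O_b(1/N)$. On a compact set, $\mathsf F_N$ is Lipschitz in $(\sqrt t,\sqrt h)$ with a constant bounded in $L^2$, because the noise matrices have operator norm $O(\sqrt N)$ in $L^2$. A finite net now gives uniform concentration, so \eqref{cmx} applies.

Take $h$ block diagonal, with $h_{11}=0$ and $2h_{22}=H$. Restricting the infimum to block-diagonal $h'$ shows that deleting the off-diagonal blocks of $h''$ cannot lower its value. Write $h''_{11}=Q/(1+\alpha)$ and $h''_{22}=\alpha R/(1+\alpha)$. Since $t\to\lambda(1+\alpha)/2$, the limit of $F^b_{n,\delta}(H)$ is
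\[
\sup_{Q,R\succeq0}\Bigl\{\frac12\langle S_R,Q\rangle-(\psi^b_\delta)^*(Q)-\alpha\varphi^*(R)+\frac\alpha2\langle H,R\rangle\Bigr\}.
\]
Here the conjugate is defined as for $\varphi$, and we have averaged over the realization by bounded convergence. By convexity, the first two terms have maximum $\psi^b_\delta(S_R)$, attained at $Q=2\nabla\psi^b_\delta(S_R)$.

\emph{Step 3: removing the cuts.} By Step 1, $\psi_{n,\delta}$ converges, and $0\le\psi^b_\delta-\psi_\delta\le C/b$ uniformly. Letting $b\to\infty$ gives the formula with a supremum. The bound $\varphi(H)\le\frac12\langle H,\operatorname{diag}\rho\rangle$ shows that $\varphi^*(R)=\infty$ unless $R\preceq\operatorname{diag}\rho$. Since $\varphi^*$ is lower semicontinuous and $\psi_\delta$ is Lipschitz, the supremum is attained.
\end{proof}

Taking $\delta=0$ and $H=0$, and using \eqref{klid}, gives the mutual information formula.

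It remains to find a greatest maximizer; compare Proposition 3.9 of Chen et al.\ (2022). Write $\widetilde F(H)=\lim_nF_{n,0}(H)$ and $\nabla F_{n,0}=\frac\alpha2R_n$. The matrices $R_n(H)$ are bounded and nondecreasing in $H$. Let $R^\epsilon$ be a limit point of $R_n(\epsilon I)$. For any maximizer $R$ of $\Phi$ and any $0\preceq H\preceq\epsilon I$,
\[
\tfrac\alpha2\langle H,R\rangle\le\widetilde F(H)-\widetilde F(0)\le\tfrac\alpha2\langle H,R^\epsilon\rangle .
\]
Hence $R\preceq R^\epsilon$. Let $\widetilde R^\epsilon$ attain the maximum in Lemma~\ref{lem:var} for $\delta=0$ and $H=2\epsilon I$. Then
\[
\tfrac\alpha2\epsilon\tr R^\epsilon\le\widetilde F(2\epsilon I)-\widetilde F(\epsilon I)\le\tfrac\alpha2\epsilon\tr\widetilde R^\epsilon .
\]
Along a sequence $\epsilon\downarrow0$, we have $R^\epsilon\to\bar R$ and $\widetilde R^\epsilon\to R^*$. By upper semicontinuity, $R^*$ maximizes $\Phi$. The matrix $\bar R$ dominates every maximizer, including $R^*$, and $\tr\bar R\le\tr R^*$. So $\bar R=R^*$, and $R^*$ is greatest. \qed

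For the next section we record a consequence of Lemma~\ref{lem:var}. For $O=X$ or $O=Y^S$, we have $I(z;V^\delta\mid O)=I(z;V^\delta)-I(V^\delta;O)$. The limit of $n^{-1}I(z;V^\delta)$ exists by subadditivity, and $I(V^\delta;O)$ is an increment of \eqref{klid}. Hence $D_\delta(S)=\lim_nn^{-1}I(z;V^\delta\mid Y^S)$ exists, is continuous in $S$, and lies in $[0,\delta\log K]$. Moreover,
\begin{equation}\label{Ddelta}
\mathcal D_\delta:=\lim_{n\to\infty}\frac1nI(z;V^\delta\mid X)=\min_{R\succeq0}\bigl\{F(\lambda)-\Phi(R)+D_\delta(S_R)\bigr\}.
\end{equation}

\section{Proof of Theorem \ref{thm:risk}}

Fix a channel $V$, and put
\[
j_m(S)=I\bigl(z_0;V_0\mid Y^S,(z_i)_{i\notin\Lambda_m}\bigr),\qquad j(S)=\E\Delta_V(p^S).
\]
Then $j_m\uparrow j$ as $m\to\infty$. Each $j_m$ is nonincreasing in $S$. It is also continuous, because by the Markov property it involves only finitely many sites.

\begin{lemma}\label{lem:deriv}
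We have $\mathcal D_\delta\le\delta j(S^*)$ for all $\delta$, and $\mathcal D_\delta/\delta\to j(S^*)$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
We first show that, for all $S$, $m$ and $\delta$,
\begin{equation}\label{sandwich}
\delta(1-\delta)^{|\Lambda_m|}j_m(S)\le D_\delta(S)\le\delta j(S).
\end{equation}
For the lower bound, use the left side of \eqref{chain}. In the $i$th term, condition further on all labels outside $i+\Lambda_m$. With probability at least $(1-\delta)^{|\Lambda_m|}$, all coordinates of $V^\delta_{-i}$ in this box are blank. On that event the term equals $j_m(S)$.

For the upper bound, take the set $\Gamma$ from Lemma~\ref{lem:var}. By \eqref{chain},
\[
I(z;V^\delta\mid Y^S)\le|\Gamma|\log K+\delta\sum_iI(z_i;V_i\mid Y^S,z_\Gamma).
\]
The terms with $i\in\Gamma$ vanish. For $i$ in a cell, conditioning on $z_\Gamma$ is equivalent to conditioning on all labels outside the cell. The cell lies in $i+\Lambda_b$, so the term is at most $j_b(S)\le j(S)$. Letting $n\to\infty$ and then $b\to\infty$ proves \eqref{sandwich}.

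Choosing $R=R^*$ in \eqref{Ddelta} gives $\mathcal D_\delta\le\delta j(S^*)$. If $R_\delta$ attains the minimum in \eqref{Ddelta}, then
\[
\mathcal D_\delta\ge\delta(1-\delta)^{|\Lambda_m|}j_m(S_{R_\delta}),\qquad F(\lambda)-\Phi(R_\delta)\le\delta\log K .
\]
Every limit point of $R_\delta$ as $\delta\downarrow0$ thus maximizes $\Phi$, and is dominated by $R^*$. Continuity and monotonicity of $j_m$ give $\liminf\mathcal D_\delta/\delta\ge j_m(S^*)$. Now let $m\to\infty$.
\end{proof}

\paragraph{Part (i).} Let $q_i=\PP(z_i=\cdot\mid X,E^\epsilon_{-i})$, which equals $p_i^\epsilon$ unless $i$ is annotated. Put $J_n(\epsilon)=n^{-1}\sum_i\E\Delta_V(q_i)$.

We can generate $V^\epsilon$ from $E^\epsilon$. The left side of \eqref{chain} therefore gives $\epsilon J_n(\epsilon)\le n^{-1}I(z;V^\epsilon\mid X)$. By Lemma~\ref{lem:deriv}, $\limsup_nJ_n(\epsilon)\le j(S^*)$.

Conversely, take $V^\delta$ independent of $E^\epsilon$ given $z$. The right side of \eqref{chain} gives
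\[
I(z;V^\delta\mid X)\le I(z;E^\epsilon\mid X)+I(z;V^\delta\mid X,E^\epsilon)\le\epsilon n\log K+\delta nJ_n(\epsilon).
\]
Let $n\to\infty$, then $\epsilon\downarrow0$, and then $\delta\downarrow0$. Together with the upper bound, this proves
\begin{equation}\label{J}
\lim_{\epsilon\downarrow0}\limsup_n|J_n(\epsilon)-j(S^*)|=0\qquad\text{for every channel }V.
\end{equation}

Let $\mathsf m$ be a weak limit point of $n^{-1}\sum_i\mathrm{Law}(q_i)$, as $n\to\infty$ and then $\epsilon\downarrow0$. Both $\mathsf m$ and the law of $p^{S^*}$ have mean $\pi$. By \eqref{J}, they give the same integral to every $\Delta_V$. For $v\in\mathbb R^K$ and small $t$, take the binary channel with $V(1\mid k)=(1+tv_k)/2$. Expanding the binary entropy gives
\[
\Delta_V(p)=\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)}\Bigl\{\sum_kp_kv_k^{2m}-(v\cdot p)^{2m}\Bigr\}.
\]
Comparing coefficients, the two laws have the same moments $\E(v\cdot p)^{2m}$. These powers span the homogeneous polynomials of each even degree. On the simplex, every polynomial equals such a homogeneous polynomial, since $\sum_kp_k=1$. The two laws therefore coincide. This proves (i), and the statement about errors is the case $u(p)=1-\max_kp_k$.

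\paragraph{Part (ii).} Given $\widehat z(X)$, relabel it by the permutation that best fits the annotated spots. These spots form an independent Bernoulli sample. By Hoeffding's inequality and a union bound over the $K!$ permutations, the relabeled estimator has error at most $\MCR(\widehat z)+o_P(1)$. Its expected error is at least that of the annotated Bayes rule. Now apply (i).

\paragraph{Part (iii).} We first show that any channel $V$ of rank $K$ can replace the annotations. Generate $V^\epsilon$ from $E^\epsilon$, and let $\widetilde q_i=\PP(z_i=\cdot\mid X,V^\epsilon_{-i})$. Then
\[
\E\Delta_V(\widetilde q_i)-\E\Delta_V(q_i)=\E\KL(q_iV\,\|\,\widetilde q_iV).
\]
By \eqref{chain} and Lemma~\ref{lem:deriv}, the average over $i$ of the first term has limit superior at most $j(S^*)$. By \eqref{J}, the average of the second tends to $j(S^*)$. Pinsker's inequality and the rank assumption give
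\[
\lim_{\epsilon\downarrow0}\limsup_n\frac1n\sum_i\E|q_i-\widetilde q_i|=0.
\]
So the error of the Bayes rule based on $(X,V^\epsilon)$ also tends to $\err(S^*)$.

Next we build such a channel from the data. Fix $\alpha'<\alpha$ and $0<\gamma<\alpha-\alpha'$. Let $X'$ consist of the first $\lfloor\alpha'n\rfloor$ genes, and let $\mathcal J$ be a set of $\lfloor\gamma n\rfloor$ other genes. Choose a unit vector $v$ such that the numbers $m_k=\sqrt{\lambda\gamma}\,v\cdot\bar\mu_k$ are distinct. Partition $\mathbb R$ into $K$ intervals of positive length. Let $\widehat V_i$ be the interval containing $|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}v\cdot T(x_{ij})$, and let $V$ be the channel that reports the interval containing an $N(m_k,1)$ variable.

The entries of $V$ are positive, and $V$ has rank $K$. Otherwise a nontrivial combination of the $K$ normal densities would integrate to zero over each interval, and so would have $K$ real zeros. This is impossible for a combination of the $K$ exponentials $e^{m_kx}$.

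Given $(z,w)$, the $\widehat V_i$ are independent of each other and of $X'$. Let $\widehat\rho$ be the empirical law of the labels in $\mathcal J$. By the Berry--Esseen theorem, the law of $\widehat V_i$ is within $O(n^{-1/2}+|\widehat\rho-\rho|)$ of row $z_i$ of $V$. Keep each $\widehat V_i$ with probability $\epsilon$. The divergence between the laws of $(z,X',\widehat V^\epsilon)$ and $(z,X',V^\epsilon)$ is at most
\[
C\epsilon n\,\E\bigl(n^{-1}+|\widehat\rho-\rho|^2\bigr)=O(\epsilon).
\]
Their total variation distance is thus $O(\sqrt\epsilon)$. Apply the Bayes rule for $(X',V^\epsilon)$ to $(X',\widehat V^\epsilon)$, and let $\epsilon\downarrow0$. Writing $\mathsf e(\alpha)$ for $\err(S^*)$ at aspect ratio $\alpha$, we obtain $\limsup_n\MCR_n^*\le\mathsf e(\alpha')$.

By (i), $\mathsf e$ is nonincreasing, so it has at most countably many discontinuities. At any other point, let $\alpha'\uparrow\alpha$ and combine with (ii). \qed

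\section{Proof of Proposition \ref{prop:psi}}

We use standard facts on the random-cluster model (Grimmett, 2006). Let $\FK$ be the free measure on $\Z^2$ with edge parameter $1-e^{-\beta}$ and cluster weight $K$. Coloring its clusters independently and uniformly produces $\nu$, so $G(y)=\FK(0\leftrightarrow y)$. The measure $\FK$ satisfies the FKG inequality and increases with $\beta$. Given the edges outside $\Lambda_m$, the edges inside are dominated by the wired measure $\FK^1_{\Lambda_m}$. Define the nonincreasing functions
\[
a(m)=\FK(0\leftrightarrow\partial\Lambda_m),\qquad a_{\rm w}(m)=\FK^1_{\Lambda_m}(0\leftrightarrow\partial\Lambda_m),\qquad a(0)=a_{\rm w}(0)=1.
\]
In this section $|y|$ is the maximum norm on $\Z^2$, and constants depend only on $K$.

Let $\Pi=I-\one\one^\top/K$ and $\sigma_x=\Pi e_{z_x}$. If $S\one=0$ and $s=\|S\|_F$, then $\psi(S)\le\psi(s\Pi)\le s/2$. It therefore suffices to bound $\psi(s\Pi)$ for $0<s\le1$. We use the inequality
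\begin{equation}\label{second}
\KL(v+g\,\|\,N(0,I))\le\log\E e^{v\cdot v'},
\end{equation}
where $v'$ is an independent copy of $v$. This is the bound $\KL\le\log(1+\chi^2)$.

\paragraph{Five or more clusters.} Conditioning on the random-cluster configuration increases the divergence and makes the clusters independent. By \eqref{second} and Hoeffding's lemma, a cluster containing $k$ spots contributes at most $k^2s^2/8$. Summing over clusters gives
\[
\psi(s\Pi)\le\frac{s^2}8\sum_yG(y).
\]
For $K>4$, the function $a(m)$ decays exponentially at $\beta_c$ (Duminil-Copin et al., 2021). By monotonicity, $\sum_yG(y)$ is bounded on $[0,\beta_c]$. This proves the proposition for $K\ge5$. It also shows that $B$ is bounded on $[0,\beta_c]$.

\paragraph{At most four clusters.} We now need the sum of $G^2$ in place of the sum of $G$. The proposition follows by combining the next two lemmas.

\begin{lemma}\label{lem:nn}
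For $0<s\le1$, we have $\psi(s\Pi)\le Cs^2\sum_{m\ge0}(m+1)a_{\rm w}(m)^4$.
\end{lemma}

\begin{proof}
Let $\sigma'$ be an independent copy of $\sigma$. The product $\sigma_x\cdot\sigma_x'=1(z_x=z_x')-1/K$ takes two values and has mean zero. Hence
\[
e^{s\sigma_x\cdot\sigma'_x}=\kappa(1+t\,\sigma_x\cdot\sigma'_x),\qquad1\le\kappa\le e^{s^2/8},\quad0<t\le e^s-1\le2s.
\]
By \eqref{second}, the divergence on the tissue is at most $ns^2/8+\log\Xi$, where
\[
\Xi=\sum_{U}t^{|U|}\Bigl\|\E\bigotimes_{x\in U}\sigma_x\Bigr\|^2
\]
and $U$ ranges over sets of spots. The empty set contributes $1$, and singletons contribute $0$.

Let $|U|\ge2$. Given the clusters, the tensor has mean zero if some point of $U$ is connected to no other point of $U$. Its norm is always at most one. Let $r_x$ be the distance from $x$ to $U\setminus\{x\}$, and let $m_x=\lfloor(r_x-1)/2\rfloor$. The boxes $x+\Lambda_{m_x}$ are disjoint, and a connection from $x$ to another point of $U$ must reach the boundary of its box. Conditioning on one box after another gives
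\[
\Bigl\|\E\bigotimes_{x\in U}\sigma_x\Bigr\|^2\le\prod_{x\in U}u(r_x),\qquad u(r):=a_{\rm w}\bigl(\lfloor(r-1)/2\rfloor\bigr)^2 .
\]

Put $\chi_\ell=\sum_{0<|y|\le\ell}u(|y|)$ and $W=\sum_{y\ne0}u(|y|)^2$. Let $\ell\in\{0,1,\dots,\infty\}$ be the largest scale with $t\chi_\ell\le1/e$. Call $x\in U$ \emph{remote} if $r_x>\ell$. From every other point of $U$, draw an arrow to its nearest neighbor in $U$. Break ties by a fixed total order on unordered pairs that refines the order by length.

An arrow never ends at a remote point. Along a directed path the pairs decrease in the chosen order until one repeats, so every cycle has length two. Thus $U$ splits into components of two kinds:
\begin{itemize}
\item a remote point, of weight at most $t\,u(\ell+1)$;
\item a mutual pair $\{x,y\}$, of weight $t^2u(|x-y|)^2$, with a rooted tree attached to each of $x$ and $y$. A tree edge has length $r\le\ell$ and weight $t\,u(r)$.
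\end{itemize}

Let $\mathcal T_k$ be the total weight of the trees in $\Z^2$ with a given root and depth at most $k$. Then $\mathcal T_0=1$ and
\[
\mathcal T_{k+1}\le\prod_{0<|y|\le\ell}\bigl(1+t\,u(|y|)\mathcal T_k\bigr)\le\exp(t\chi_\ell\mathcal T_k).
\]
By induction, $\mathcal T_k\le e$. A set $U$ is determined by its components. The total weight of all collections of distinct components is at most the exponential of the total weight of single components. Therefore
\[
\frac1n\log\Xi\le t\,u(\ell+1)+\frac{e^2}2t^2W,
\]
where the first term is absent if $\ell=\infty$. If $\ell<\infty$, maximality gives $1<et\chi_{\ell+1}$. Since $u$ is nonincreasing,
\[
t\,u(\ell+1)\le e\,t^2u(\ell+1)\chi_{\ell+1}\le e\,t^2W .
\]
Hence $n^{-1}\log\Xi\le7t^2W$. Finally, $W=\sum_{r\ge1}8r\,u(r)^2\le C\sum_m(m+1)a_{\rm w}(m)^4$, and the last sum is at least one.
\end{proof}

The second lemma uses two published results.
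\begin{enumerate}[(R1)]
\item (Duminil-Copin et al., 2017.) Let $K\le4$ and $\beta=\beta_c$. The infinite-volume random-cluster measure is unique and self-dual. For each $k>0$ there is $c_k>0$ such that, under any boundary condition on $[-m,(k+1)m]\times[-m,2m]$, a horizontal crossing of $[0,km]\times[0,m]$ has probability in $[c_k,1-c_k]$.
\item (K\"ohler-Schindler and Tassion, 2023.) There is an increasing homeomorphism $\zeta$ of $[0,1]$ with the following property. Consider any positively associated bond percolation invariant under the symmetries of $\Z^2$. If a $2m\times6m$ rectangle is crossed in the short direction with probability $q$, it is crossed in the long direction with probability at least $\zeta(q)$.
\end{enumerate}

\begin{lemma}\label{lem:planar}
Let $K\le4$. Then $\sum_{m\ge0}(m+1)a_{\rm w}(m)^4\le CB(\beta)$ for all $\beta\le\beta_c$. Moreover, $B(\beta)\to B(\beta_c)=\infty$ as $\beta\uparrow\beta_c$.
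\end{lemma}

\begin{proof}
\emph{Step 1: removing the wiring.} By (R1), duality and FKG, the annulus $\Lambda_{4m}\setminus\Lambda_m$ contains a dual circuit around $\Lambda_m$ with probability at least $c$, under any boundary condition. Monotonicity extends this to all $\beta\le\beta_c$. Inside the outermost such circuit the measure is free, and hence dominated by $\FK$. For every increasing event $\mathcal E$ determined by the edges of $\Lambda_m$, it follows that
\begin{equation}\label{mix}
\FK^1_{\Lambda_{4m}}(\mathcal E)\le c^{-1}\FK^1_{\Lambda_{4m}}(\mathcal E\cap\{\text{dual circuit}\})\le c^{-1}\FK(\mathcal E).
\end{equation}
In particular, $a_{\rm w}(4m)\le Ca(m)$. By monotonicity, the first claim reduces to
\begin{equation}\label{goal}
\sum_{m\ge1}m\,a(4m)^4\le CB(\beta).
\end{equation}
Let $\xi\in[1,\infty]$ be the least $m\ge1$ with $\FK(\Lambda_m\leftrightarrow\partial\Lambda_{3m})\le\delta_0$. The constant $\delta_0$ is chosen in Step 3.

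\emph{Step 2: scales below $\xi$.} Let $m<\xi$. A path from $\Lambda_m$ to $\partial\Lambda_{3m}$ crosses $[m,3m]\times[-3m,3m]$, or one of its three rotations, in the short direction. By (R2) and FKG, all four rectangles have long crossings with probability at least $\zeta(\delta_0/4)^4$. These crossings are connected to each other, and every path from $\Lambda_m$ to $\partial\Lambda_{3m}$ meets one of them. For $|y|=m$, FKG now gives $G(y)\ge c\,a(4m)^2$. There are $8m$ such sites, so
\begin{equation}\label{below}
B(\beta)\ge1+c\sum_{1\le m<\xi}m\,a(4m)^4 .
\end{equation}

\emph{Step 3: scales above $\xi$.} Suppose that $\xi<\infty$. Call $x\in2\xi\Z^2$ \emph{bad} if $x+\Lambda_\xi$ is connected to $x+\partial\Lambda_{3\xi}$. By \eqref{mix}, this has conditional probability at most $C\delta_0$ given the edges outside $x+\Lambda_{12\xi}$.

For $m\ge2\xi$, a connection from $0$ to $\partial\Lambda_{4m}$ yields a self-avoiding path of $k\ge cm/\xi$ bad sites starting at $0$, with diagonal steps allowed. There are at most $8^k$ such paths. On each, at least $ck-C$ sites have boxes $x+\Lambda_{12\xi}$ that are disjoint from each other and from $\Lambda_{4\xi}$. These constants do not depend on $\delta_0$. For a small enough $\delta_0$, a union bound therefore gives
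\[
a(4m)\le Ca(4\xi)e^{-cm/\xi}\qquad(m\ge\xi).
\]
Thus $\sum_{m\ge\xi}m\,a(4m)^4\le C\xi^2a(4\xi)^4$. By monotonicity of $a$, this is at most a constant times the right side of \eqref{below}. This proves \eqref{goal}.

\emph{Step 4: divergence at $\beta_c$.} We use the classical bound $a(m)^2\ge c/m$, whose proof we recall. By (R1), with probability at least $c$ there are a dual circuit in $\Lambda_{4m}\setminus\Lambda_m$ and an open circuit in $\Lambda_{20m}\setminus\Lambda_{5m}$, both around the origin. The cluster of the open circuit has an inner boundary around $\Lambda_m$. This boundary is a dual circuit, and it crosses the positive horizontal axis at one of $O(m)$ edges. From that edge start both an open path and a dual path reaching distance $m$. One of these events is increasing and the other is decreasing. By FKG and self-duality, $c\le Cm\,a(m)^2$.

Now \eqref{goal} gives $B(\beta_c)\ge c\sum_m1/m=\infty$. Each $G(y)$ is a supremum of finite-volume connection probabilities, which are continuous and nondecreasing in $\beta$. So $G(y)$ is nondecreasing and left continuous in $\beta$. Monotone convergence gives $B(\beta)\to\infty$.
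\end{proof}

\section{Proof of Theorem \ref{thm:gain}}

Under (C4), $\pi$ is uniform and $S_R\one=0$ for every $R$. The adjoint map is $\cA^*(S)=\sum_aM_a^\top SM_a$. It preserves positive semidefiniteness and satisfies $\cA^*(S)\rho=0$. Since $\varphi^*(0)=0$ and $\psi$ is nondecreasing, $F$ is nonnegative and nondecreasing.

\paragraph{Part (i).} Let $\lambda<\lambda'<\lambda_*$, and suppose that $S^*\ne0$ at $\lambda$. Divergence from a product measure is superadditive, so $\psi(S^*)$ is at least its one-site value, which is positive. Since $\psi$ is convex and $\psi(0)=0$, we get $\psi(\lambda'S^*/\lambda)>\psi(S^*)$. Using $R^*$ in the problem at $\lambda'$ gives $F(\lambda')>0$, a contradiction. Hence $S^*=0$.

Tail triviality gives $\err(0)=1-1/K$, and Theorem~\ref{thm:risk}(ii) supplies the lower bound on $\MCR_n^*$. The upper bound $\MCR\le1-1/K$ always holds, by averaging over permutations.

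Now let $\lambda>\lambda_*$. Expand $I(z,w;X)$ over the entries by the chain rule, and apply Lemma~\ref{lem:entry} to each term. Conditioning on all of $X$ only lowers a mean squared error, so
\[
I(z,w;X)\ge\frac\lambda{2n}\sum_{i,j}\Bigl\{\E|\mu_{z_iw_j}|^2-\E\bigl|\E(\mu_{z_iw_j}\mid X)\bigr|^2\Bigr\}-O(\sqrt n).
\]
Let $(z',w')$ be a posterior sample. Let $\Omega$ and $\Omega'$ be the empirical joint laws of $(z_i,z_i')$ and $(w_j,w'_j)$. By Theorem~\ref{thm:info} and $\Pi M_a=M_a$,
\[
\E\sum_a\tr\bigl(M_a^\top\Pi\Omega\Pi M_a\Omega'^\top\bigr)=\frac1{nd}\sum_{i,j}\E\bigl|\E(\mu_{z_iw_j}\mid X)\bigr|^2\ge\frac{2F(\lambda)}{\lambda\alpha}-o(1).
\]
Thus $\liminf_n\E\|\Pi\Omega\Pi\|_F>0$. Both marginals of $\Omega$ tend to the uniform law, so $\Omega=\one\one^\top/K^2+\Pi\Omega\Pi+o_P(1)$.

For a matrix $\Theta$ with zero row and column sums, the sums $\sum_k\Theta_{k,\tau(k)}$ average to zero over the permutations $\tau$. They all vanish only if $\Theta=0$, because $\Theta$ lies in the span of the permutation matrices. By compactness, their maximum is at least $c\|\Theta\|_F$. Hence
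\[
\E\MCR(z')\le1-1/K-c\,\E\|\Pi\Omega\Pi\|_F+o(1),
\]
which proves (i).

\paragraph{Part (ii), lower bound.} We may assume that $B=B(\beta)<\infty$. If $H\succeq0$ and $H\rho=0$, then \eqref{second} and Hoeffding's lemma give $\varphi(H)\le\|H\|_F^2/2$. Let $\|\cA\|$ be the operator norm of $\cA$ for the Frobenius norms. Fix $R$, put $S=S_R$, and use $H=t\cA^*(S)$ in the definition of $\varphi^*(R)$. Since $\langle H,R\rangle=t\|S\|_F^2/(\lambda\alpha)$, Proposition~\ref{prop:psi} gives
\[
\Phi(R)\le\|S\|_F^2\Bigl\{C_KB+\frac\alpha2t^2\|\cA\|^2-\frac t{2\lambda}\Bigr\}.
\]
At $t=1/(2\lambda\alpha\|\cA\|^2)$, the bracket equals $C_KB-1/(8\lambda^2\alpha\|\cA\|^2)$. So $F(\lambda)=0$ whenever $8C_K\|\cA\|^2\lambda^2\alpha B\le1$.

\paragraph{Part (ii), upper bound.} For a centered random vector $v$ with $|v|\le\varepsilon$, in a fixed dimension,
\begin{equation}\label{small}
\KL(v+g\,\|\,N(0,I))=\tfrac14\|\E vv^\top\|_F^2+O(\varepsilon^6).
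\end{equation}
Indeed, the likelihood ratio is $1+O(\varepsilon^2)$ in $L^3$ under pure noise. The divergence is therefore $\frac12(\E e^{v\cdot v'}-1)+O(\varepsilon^6)$, and we expand the exponential.

We have $\E\sigma_x\sigma_y^\top=G(x-y)\Pi/K$. For fixed $m$ and $S\one=0$, superadditivity and \eqref{small} give
\[
\psi(S)\ge\frac{B_m}{4K^2}\|S\|_F^2-O_m(\|S\|_F^3),\qquad B_m=\frac1{|\Lambda_m|}\sum_{x,y\in\Lambda_m}G(x-y)^2 .
\]
Note that $B_m\to B$, also when $B=\infty$.

Let $H_0=\cA^*(I)$ and $\omega=\sum_{l,l'}\rho_l\rho_{l'}(H_0)_{ll'}^2>0$. By \eqref{small}, the convex function $h(t)=\varphi(tH_0)$ equals $\omega t^2/4+O(t^3)$. Hence $h'(t)=\omega t/2+o(t)$ as $t\downarrow0$. For $R_t=2\nabla\varphi(tH_0)$, convexity gives
\[
\varphi^*(R_t)=th'(t)-h(t)=\frac{\omega t^2}4+o(t^2),\qquad\tr S_{R_t}=2\lambda\alpha h'(t)=\lambda\alpha\omega t+o(t).
\]
Since $(\tr S)^2/K\le\|S\|_F^2\le(\tr S)^2$ for $S\succeq0$,
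\[
\Phi(R_t)\ge\frac{\alpha\omega t^2}4\Bigl(\frac{\lambda^2\alpha\omega B_m}{K^3}-1\Bigr)+o(t^2).
\]
If $\lambda^2\alpha B>K^3/\omega$, this is positive for a large $m$ and a small $t$. Hence $\lambda_*\le\{K^3/(\omega\alpha B)\}^{1/2}$.

\paragraph{Part (iii).} Section S4 shows that $B$ is bounded on $[0,\beta_c]$ when $K\ge5$, and that $B(\beta)\to B(\beta_c)=\infty$ when $K\le4$. Now apply (ii). \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., Cornacchia, E., Gu, Y. and Polyanskiy, Y. (2021), `Stochastic block model entropy and broadcasting on trees with survey', \emph{Conference on Learning Theory}.

Aubin, B., Loureiro, B., Maillard, A., Krzakala, F. and Zdeborov\'a, L. (2019), `The spiked matrix model with generative priors', arXiv:1905.12385.

Beffara, V. and Duminil-Copin, H. (2012), `The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$', \emph{Probab. Theory Related Fields} 153.

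Brault, V., Keribin, C. and Mariadassou, M. (2020), `Consistency and asymptotic normality of latent block model estimators', \emph{Electron. J. Stat.} 14.

Cai, B., Chen, Y., Fang, K. and Lin, X. (2026), `Fused spatial latent block models for co-clustering', arXiv:2606.04495.

Caravenna, F., Sun, R. and Zygouras, N. (2017), `Polynomial chaos and scaling limits of disordered systems', \emph{J. Eur. Math. Soc.} 19.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022), `Statistical inference of finite-rank tensors', \emph{Ann. H. Lebesgue} 5; arXiv:2104.05360.

Dell'Abate, A. V. and Budzynski, L. (2026), `Bayesian inference with structured signal: static replica symmetry breaking on the Nishimori line in the planted spin glass', arXiv:2608.02373.

Duminil-Copin, H., Gagnebin, M., Harel, M., Manolescu, I. and Tassion, V. (2021), `Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$', \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54.

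Duminil-Copin, H. and Manolescu, I. (2022), `Planar random-cluster model: scaling relations', \emph{Forum Math. Pi} 10.

Duminil-Copin, H., Sidoravicius, V. and Tassion, V. (2017), `Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$', \emph{Comm. Math. Phys.} 349.

El Alaoui, A. and Montanari, A. (2021), `On the computational tractability of statistical estimation on amenable graphs', \emph{Probab. Theory Related Fields} 181.

Furlan, M. and Mourrat, J.-C. (2017), `A tightness criterion for random fields, with application to the Ising model', \emph{Electron. J. Probab.} 22.

Glazman, A. and Manolescu, I. (2023), `Structure of Gibbs measures for planar FK-percolation and Potts models', \emph{Probab. Math. Phys.} 4.

Govaert, G. and Nadif, M. (2003), `Clustering with block mixture models', \emph{Pattern Recognition} 36.

Grimmett, G. (2006), \emph{The Random-Cluster Model}, Springer.

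Kesten, H. (1987), `Scaling relations for 2D-percolation', \emph{Comm. Math. Phys.} 109.

K\"ohler-Schindler, L. and Tassion, V. (2023), `Crossing probabilities for planar percolation', \emph{Duke Math. J.} 172.

Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016), `Mutual information in rank-one matrix estimation', \emph{IEEE Information Theory Workshop}.

Lesieur, T., Krzakala, F. and Zdeborov\'a, L. (2017), `Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications', \emph{J. Stat. Mech.}, 073403.

Miolane, L. (2017), `Fundamental limits of low-rank matrix estimation: the non-symmetric case', arXiv:1702.00473.

Montanari, A. (2008), `Estimating random variables from random sparse observations', \emph{Eur. Trans. Telecommun.} 19.

Reeves, G. (2020), `Information-theoretic limits for the matrix tensor product', \emph{IEEE J. Sel. Areas Inf. Theory} 1.

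Zhang, Y. and Weinberger, N. (2022), `Mean estimation in high-dimensional binary Markov Gaussian mixture models', arXiv:2206.02455.

Zhao, E. et al. (2021), `Spatial transcriptomics at subspot resolution with BayesSpace', \emph{Nature Biotechnology} 39.
\par}

\end{document}
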